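# ON THE POOREST CONVERGENCE OF PRECONDITIONED INVERSE ITERATION IN A SUBSPACE WITH PRESCRIBED RITZ VALUES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We analyze one step of preconditioned inverse iteration, applied to an $s$-dimensional subspace, for a symmetric positive definite matrix $A$ of order $n$ and any preconditioner with $\|I-B^{-1}A\|_A\le\gamma<1$. Neymeyr's estimate bounds the $i$th new Ritz value by a function of the $i$th old one. We derive estimates which also use the larger Ritz values. One of them applies whenever Neymeyr's does and is never weaker. It replaces $\lambda_{k+1}$ in the known convergence factor $\gamma+(1-\gamma)\lambda_k/\lambda_{k+1}$ by an explicit number $\Lambda\ge\lambda_{k+1}$. We then consider the maximum of the $i$th new Ritz value over all preconditioners and all subspaces with $s$ prescribed Ritz values. For $n\ge s+i$ we decide whether this maximum is less than $\lambda_{i+1}$ and, if it is, determine it exactly. This covers every subspace whose $i$th Ritz value is less than $\lambda_{i+1}$.

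## 1. INTRODUCTION

Let $A\in\mathbf R^{n\times n}$ be symmetric positive definite with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$, of which the $s<n$ smallest are wanted. Let $\mathcal V$ be an $s$-dimensional subspace, and let the columns of $V$ be its Ritz vectors, so that

$$V^TAV=\Theta=\operatorname{diag}(\theta_1,\dots,\theta_s),\qquad V^TV=I,\qquad \theta_1\le\dots\le\theta_s. \tag{1.1}$$

For fixed $\gamma\in[0,1[$ we call a preconditioner $B^{-1}$, symmetric or not, *admissible* if

$$\|I-B^{-1}A\|_A\le\gamma . \tag{1.2}$$

The subspace form (SPINVIT) of preconditioned inverse iteration (PINVIT) computes

$$\tilde V=V-B^{-1}(AV-V\Theta) \tag{1.3}$$

and then the Ritz values $\theta_1'\le\dots\le\theta_s'$ of the column space $\tilde{\mathcal V}$ of $\tilde V$. Since $AV-V\Theta=(I-VV^T)AV$, this space depends only on $\mathcal V$ and $B$.

Neymeyr [9] proved that each Ritz value obeys his estimate [8] for the vector iteration. In the shorter form due to Knyazev and Neymeyr [7], the result for $\theta_i\in[\lambda_k,\lambda_{k+1}[$ reads

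$$\frac{\theta_i'-\lambda_k}{\lambda_{k+1}-\theta_i'}\le\Big(\gamma+(1-\gamma)\frac{\lambda_k}{\lambda_{k+1}}\Big)^2\frac{\theta_i-\lambda_k}{\lambda_{k+1}-\theta_i}. \tag{1.4}$$

A short proof for $s=1$ is given in [1], and block steepest descent is treated in [10]. The estimate of [9] is sharp if $\theta_i$ alone is prescribed and the other Ritz values may be chosen freely. But all Ritz values are known during the iteration, and (1.4) shows no benefit from a larger block.

Such a benefit is the subject of cluster robust estimates, which involve $\lambda_{s+1}$. For exact inversion see Knyazev [6]. With preconditioning, Bramble, Pasciak and Knyazev [3] need a very accurate initial subspace. Ovtchinnikov [11] estimates sums of Ritz values, with additional terms in the bounds. Zhou and Neymeyr [12, 13] obtain multistep estimates for individual Ritz values if $\theta_s<\lambda_{s+1}$, using a modified measure for the quality of the preconditioner.

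Here we ask how large $\theta_i'$ can be if $A$, $\gamma$ and *all* of $\theta_1,\dots,\theta_s$ are given. The works above do not determine this quantity. We bound it by the smallest root of an explicit polynomial. The bound is strictly smaller than that of [9] as soon as $\theta_i>\lambda_k$ and $\theta_j<\lambda_{j+1}$ for some $j>k$. If $\theta_i<\lambda_{i+1}$ and $n\ge s+i$, it is attained for every $\gamma$ and every possible position of the other Ritz values. In that case no single-step estimate in terms of $\gamma$, the eigenvalues and the Ritz values can be better.

The difficulty lies in the case $\gamma>0$, where (1.3) does not apply a function of $A$ to $\mathcal V$. We treat it by passing to orthogonal complements. There condition (1.2) yields a comparison between a resolvent form and a straight line.

In Section 2 we recall the estimate of [9], compute one SPINVIT step in a hyperplane and prove a monotonicity lemma. In Section 3, Lemma 3.1 describes the step in the orthogonal complements and Theorem 3.2 gives a family of estimates. The central Theorem 3.3 selects two of them and gives conditions under which they are attained. Section 4 contains an example.

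## 2. PRECONDITIONED INVERSE ITERATION IN A HYPERPLANE

For $\theta\in[\lambda_k,\lambda_{k+1}[$ let $\lambda_{k,k+1}(\theta,\gamma)$ be the largest Rayleigh quotient which one admissible PINVIT step ($s=1$) can produce from a vector with Rayleigh quotient $\theta$. By [8] it depends only on $\lambda_k$, $\lambda_{k+1}$, $\theta$ and $\gamma$. The result to be improved is the following.

**Theorem 2.1** (Neymeyr [9, Theorem 3.3]). *If $\theta_i\in[\lambda_k,\lambda_{k+1}[$, then*

$$\theta_i'\le\lambda_{k,k+1}(\theta_i,\gamma). \tag{2.1}$$

The extremal case for (2.1) is a line in a two-dimensional invariant subspace. We replace it by a hyperplane in a larger invariant subspace. A *chain* is a list $\mathcal C=(\alpha_0,\beta_1,\alpha_1,\dots,\beta_m,\alpha_m)$, $m\ge1$, with

$$0<\alpha_0\le\beta_1<\alpha_1\le\beta_2<\dots\le\beta_m<\alpha_m .$$

With a chain we associate

$$p(x)=\prod_{r=1}^m(x-\beta_r),\quad q(x)=\prod_{r=0}^m(x-\alpha_r),\quad a=\alpha_0+\sum_{r=1}^m(\alpha_r-\beta_r),\quad h=\alpha_0\prod_{r=1}^m\frac{\alpha_r}{\beta_r},$$

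and the largest solution $t$ of the quadratic equation

$$(1-\gamma^2)\,t^2=\gamma^2h\,(a+2t). \tag{2.2}$$

Thus $t=0$ for $\gamma=0$, and $t>0$ otherwise. We denote by $\kappa_\gamma(\mathcal C)$ the smallest root of

$$(x+t)^2\,p(x)=(x+a+2t)\,q(x). \tag{2.3}$$

The next lemma explains this definition. The use of a reflection to build an extremal preconditioner is taken from [8, 9].

**Lemma 2.2.** *(a) The roots of (2.3) are real, and $\kappa_\gamma(\mathcal C)$ depends continuously on $\mathcal C$ and $\gamma$. It equals $\alpha_0$ if $\beta_1=\alpha_0$. Otherwise it is the only root in $]\alpha_0,\beta_1[$.*

*(b) For $A=\operatorname{diag}(\alpha_0,\dots,\alpha_m)$ there are a hyperplane with the Ritz values $\beta_1,\dots,\beta_m$ and an admissible, symmetric positive definite preconditioner for which the new Ritz values are the roots of (2.3).*

*Proof.* Let $A$ be as in (b). For $z\ne0$ the Ritz values of the hyperplane $z^\perp$ are the zeros of the polynomial $q(x)\sum_r z_r^2/(x-\alpha_r)$. This classical fact [5] is Cramer's rule for $(z,(x-A)^{-1}z)$.

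By interlacing, $w_r:=p(\alpha_r)/q'(\alpha_r)\ge0$. Expanding $p(x)/q(x)=\sum_rw_r/(x-\alpha_r)$ at infinity and evaluating it at $0$, we find

$$\sum w_r=1,\qquad\sum w_r\alpha_r=a,\qquad\sum w_r/\alpha_r=1/h .$$

Put $y=(\sqrt{w_0},\dots,\sqrt{w_m})^T$ and $u=(A+t)y$. Then $\mathcal V=y^\perp$ has the Ritz values $\beta_r$. From $(\alpha+t)^2=(x+t)^2-(x-\alpha)(x+\alpha+2t)$ we obtain

$$\sum_{r=0}^m\frac{w_r(\alpha_r+t)^2}{x-\alpha_r}=(x+t)^2\frac{p(x)}{q(x)}-(x+a+2t). \tag{2.4}$$

Hence the roots of (2.3) are the Ritz values of $u^\perp$. They are therefore real, not less than $\alpha_0$, and continuous in the data. If $\beta_1=\alpha_0$, then $\alpha_0$ is a root. Otherwise it is not, and (2.4) decreases strictly on $]\alpha_0,\beta_1]$ from $+\infty$ to a negative value. This proves (a).

We have $\|y\|_{A^{-1}}^2=1/h$ and $\|u\|_{A^{-1}}^2=a+2t+t^2/h$. Thus (2.2) means

$$t\,\|y\|_{A^{-1}}=\gamma\,\|u\|_{A^{-1}}. \tag{2.5}$$

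Consequently there is a symmetric orthogonal matrix $H$ with $\gamma HA^{-1/2}u=tA^{-1/2}y$. The matrix $B^{-1}=A^{-1/2}(I-\gamma H)A^{-1/2}$ is symmetric positive definite and admissible, and $B^{-1}u=y$. Since $V^Ty=0$,

$$\tilde V^Tu=V^Tu-(AV-V\Theta)^Ty=0 .$$

SPINVIT preserves the dimension (Lemma 3.1(c) below), so $\tilde{\mathcal V}=u^\perp$. $\square$

In order to compare long chains with short ones, define $\Lambda=\Lambda(\mathcal C)$ by

$$1-\frac{\beta_1}{\Lambda}=\Big(1-\frac{\beta_1}{\alpha_1}\Big)\prod_{r=2}^m\frac{1-\beta_1/\alpha_r}{1-\beta_1/\beta_r}=\Big(1-\frac{\beta_1}{\alpha_m}\Big)\prod_{r=2}^m\frac{1-\beta_1/\alpha_{r-1}}{1-\beta_1/\beta_r}. \tag{2.6}$$

The two products show that $\alpha_1\le\Lambda\le\alpha_m$, and that $\Lambda>\alpha_1$ if $m\ge2$.

**Lemma 2.3.** *For $\beta_1<\nu\le\Lambda(\mathcal C)$ we have $\kappa_\gamma(\mathcal C)\le\kappa_\gamma(\alpha_0,\beta_1,\nu)$. The inequality is strict if $\alpha_0<\beta_1$ and $\nu<\Lambda(\mathcal C)$.*

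*Proof.* We may assume $\alpha_0<\beta_1$. Write

$$\rho(x):=\prod_{r=1}^m\frac{1-x/\alpha_r}{1-x/\beta_r}=1+\sum_{r=1}^m\frac{c_r\,x}{\beta_r-x}.$$

Interlacing gives $c_r\ge0$, and $c_1=1-\beta_1/\Lambda$. Expansion at infinity shows that $\sum c_r<1$ and

$$h=\frac{\alpha_0}{1-\sum c_r},\qquad a=\alpha_0+\frac{\sum c_r\beta_r}{1-\sum c_r}.$$

For $x\in\,]\alpha_0,\beta_1[$ equation (2.3) is equivalent to $G(x)=1$, where

$$G(x)=\Big(\frac x{\alpha_0}-1\Big)\,\rho(x)\,\frac{h(x+a+2t)}{(x+t)^2}.$$

Regard $G(x)$ as a function of $c_1,\dots,c_m$. The quantities $\rho(x)$, $h$ and $a$ increase strictly with each $c_r$. So does the last factor of $G$, which is clear for $\gamma=0$. For $\gamma>0$ put $\varepsilon=\gamma^{-2}-1$, so that $\varepsilon t^2=h(a+2t)$. Then $t$ increases with $a$ and $h$, and the last factor equals $(hx+\varepsilon t^2)/(x+t)^2$. This expression increases with $h$. Its derivative in $t$ is $2x(\varepsilon t-h)/(x+t)^3$, which is positive because $\varepsilon t>2h$.

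The chain $(\alpha_0,\beta_1,\nu)$ corresponds to the parameters $(1-\beta_1/\nu,0,\dots,0)$. At $x=\kappa_\gamma(\alpha_0,\beta_1,\nu)$ the function $G$ of $\mathcal C$ is therefore at least $1$, and larger than $1$ if $\nu<\Lambda$. Since $G(\alpha_0)=0$, the assertion follows. $\square$

## 3. SPINVIT IN A GENERAL SUBSPACE

We begin by assigning to each vector of $\tilde{\mathcal V}^\perp$ a line in $\mathcal V^\perp$.

**Lemma 3.1.** *Let $B^{-1}$ be admissible. For $u\in\tilde{\mathcal V}^\perp$ and $x\in\mathbf R$ put*

$$y=(I-VV^T)B^{-T}u,\qquad z_u(x)=u-(A-x)y. \tag{3.1}$$

*Then*

*(a) $z_u(x)\in\mathcal V^\perp$,*

*(b) $\|z_u(0)\|_{A^{-1}}\le\gamma\|u\|_{A^{-1}}$,*

*(c) $\dim\tilde{\mathcal V}=s$.*

*Proof.* We have $V^Ty=0$ and $0=\tilde V^Tu=V^Tu-V^TAy$, which gives (a). Next,

$$(I-B^{-1}A)^Tu=z_u(0)-AVV^TB^{-T}u .$$

By (a) the two terms on the right are $A^{-1}$-orthogonal. The $A^{-1}$-norm of a transposed matrix equals the $A$-norm of the matrix, so (1.2) gives (b).

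If $y=0$, then $z_u(0)=u$, and (b) forces $u=0$. Thus $u\mapsto y$ is injective and $\dim\tilde{\mathcal V}^\perp\le n-s$. This proves (c), which is also contained in [9, Lemma 3.1]. $\square$

We count eigenvalues and Ritz values by

$$N(x)=\#\{l:\lambda_l\le x\},\qquad\xi(x)=N(x)-\#\{j:\theta_j\le x\},$$

and define $\xi'$ in the same way for $\tilde{\mathcal V}$. The *index* of a chain with respect to $\mathcal V$ is

$$\operatorname{ind}\mathcal C=N(\alpha_0)-\sum_{r=1}^m\Big(\#\{l:\lambda_l<\alpha_r\}-\#\{j:\theta_j\le\beta_r\}\Big). \tag{3.2}$$

The entries of the chain need not be eigenvalues or Ritz values.

**Theorem 3.2.** *For every subspace $\mathcal V$, every admissible preconditioner and every chain $\mathcal C$, at least $\operatorname{ind}\mathcal C$ of the new Ritz values are less than or equal to $\kappa_\gamma(\mathcal C)$.*

*Proof.* A slight increase of $\gamma$ preserves (1.2), and a slight increase of the $\beta_r$ does not lower the index. By continuity of $\kappa:=\kappa_\gamma(\mathcal C)$ we may thus assume that $\gamma>0$, that all inequalities in the chain are strict, and that no $\beta_r$ is an eigenvalue or a Ritz value of $\mathcal V$.

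By Lemma B.1 there is, for $r=1,\dots,m$, a subspace $\mathcal N_r$ of codimension $\xi(\beta_r)$ in $\mathcal V^\perp$ on which $(z,(A-\beta_r)^{-1}z)\ge0$. Let $\mathcal U$ consist of all $u\in\tilde{\mathcal V}^\perp$ which satisfy $z_u(\beta_r)\in\mathcal N_r$ for $r=1,\dots,m$ and are orthogonal to all eigenvectors with eigenvalues in

$$S=\;]\alpha_0,\kappa]\,\cup\,\bigcup_{r=1}^m[\beta_r,\alpha_r[ . \tag{3.3}$$

These conditions are linear in $u$. The codimension of $\mathcal U$ in $\tilde{\mathcal V}^\perp$ is therefore at most

$$N(\kappa)-N(\alpha_0)+\sum_{r=1}^m\Big(\#\{l:\lambda_l<\alpha_r\}-N(\beta_r)+\xi(\beta_r)\Big)=N(\kappa)-\operatorname{ind}\mathcal C. \tag{3.4}$$

Let $u\in\mathcal U$ have the coefficients $u_l$ in an orthonormal basis of eigenvectors. With $y$ from (3.1) put

$$f(x)=\sum_{u_l\ne0}\frac{u_l^2}{\lambda_l-x},\qquad g(x)=2(u,y)-(y,(A-x)y).$$

The function $g$ is affine. If $x$ is not an eigenvalue, then

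$$f(x)-g(x)=\big(z_u(x),(A-x)^{-1}z_u(x)\big). \tag{3.5}$$

The right-hand side is nonnegative at $\beta_1,\dots,\beta_m$ by the choice of $\mathcal U$. It is also nonnegative at $\beta_0:=-t$, since $A+t$ is positive definite. At $x=0$ it is at most $\gamma^2f(0)$ by Lemma 3.1(b).

Lemma A.1 provides positive weights $\pi_0,\dots,\pi_m$ with $\sum\pi_r=1$ and $\sum\pi_r\beta_r=0$. Hence

$$(1-\gamma^2)f(0)\le g(0)=\sum_{r=0}^m\pi_r\,g(\beta_r)\le\sum_{r=0}^m\pi_r\,f(\beta_r). \tag{3.6}$$

The function $\varphi$ of Lemma A.1 is nonnegative at every eigenvalue outside $S$. Its expansion (A.1), together with (3.6), yields

$$0\le\sum_{u_l\ne0}u_l^2\varphi(\lambda_l)=(\kappa+t)f(\kappa)+\frac t{\gamma^2}\Big((1-\gamma^2)f(0)-\sum_{r=0}^m\pi_rf(\beta_r)\Big)\le(\kappa+t)f(\kappa).$$

Now choose $x>\kappa$ so that $]\kappa,x]$ contains no eigenvalue and no new Ritz value. Since $f$ is nondecreasing on $[\kappa,x]$, we have $(u,(A-x)^{-1}u)\ge0$ for all $u\in\mathcal U$. Lemma B.1, applied to $\tilde{\mathcal V}$, and (3.4) give

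$$\xi'(\kappa)=\xi'(x)\le N(\kappa)-\operatorname{ind}\mathcal C,$$

which is the assertion. $\square$

A pair $\beta_r=\theta_j$, $\alpha_r=\lambda_{j+1}$ with $\theta_j<\lambda_{j+1}$ contributes zero to the sum in (3.2). So let $\mathcal P_l$ be the list, in increasing order, of all pairs

$$\theta_j,\ \lambda_{j+1}\qquad\text{with}\quad l\le j\le s\quad\text{and}\quad\theta_j<\lambda_{j+1}.$$

For $\theta_i\in[\lambda_k,\lambda_{k+1}[$, which implies $k\ge i$, we define

$$\mathcal C_i=(\lambda_k,\theta_i,\lambda_{k+1},\mathcal P_{k+1}),\qquad\mathcal D_i=(\lambda_i,\mathcal P_i). \tag{3.7}$$

If $\mathcal P_i$ is empty, we set $\kappa_\gamma(\mathcal D_i)=\infty$. Apart from this case both lists are chains, because $\lambda_j\le\theta_j$. They coincide if $\theta_i<\lambda_{i+1}$.

Finally, let $\theta_i^*$ be the supremum of $\theta_i'$ over all admissible preconditioners and all subspaces which have the same $s$ Ritz values as $\mathcal V$. The matrix $A$ is kept fixed.

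**Theorem 3.3.** *Let $\gamma\in[0,1[$, let $\mathcal V$ have dimension $s<n$, and let $\theta_i\in[\lambda_k,\lambda_{k+1}[$.*

*(a) For every admissible preconditioner, $\theta_i'\le\kappa_\gamma(\mathcal D_i)$ and*

$$\theta_i'\le\kappa_\gamma(\mathcal C_i)\le\lambda_{k,k+1}(\theta_i,\gamma). \tag{3.8}$$

*The second inequality in (3.8) is strict if $\theta_i>\lambda_k$ and $\theta_j<\lambda_{j+1}$ for some $j$ with $k<j\le s$.*

*(b) If $n\ge s+i$, then*

$$\min\{\theta_i^*,\lambda_{i+1}\}=\min\{\kappa_\gamma(\mathcal D_i),\lambda_{i+1}\}. \tag{3.9}$$

*In particular, $\theta_i<\lambda_{i+1}$ then implies $\theta_i^*=\kappa_\gamma(\mathcal C_i)$.*

*(c) Let $n\ge s+k$. If $i=s$, then $\theta_i^*=\kappa_\gamma(\mathcal C_i)$. If $i<s$ and $\theta_i<\theta_{i+1}$, the same holds for all $\gamma$ sufficiently close to $1$.*

*Whenever (b) or (c) determines $\theta_i^*$, this value is attained with a symmetric positive definite preconditioner.*

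*Proof.* We have $\operatorname{ind}\mathcal C_i\ge k-(k-i)=i$. If $\mathcal P_i$ is not empty, also $\operatorname{ind}\mathcal D_i=N(\lambda_i)\ge i$. So Theorem 3.2 gives both bounds for $\theta_i'$.

For the matrix $\operatorname{diag}(\lambda_k,\lambda_{k+1})$ and $s=1$, Theorem 3.2 and Lemma 2.2(b) show that the poorest result of PINVIT is

$$\lambda_{k,k+1}(\theta_i,\gamma)=\kappa_\gamma(\lambda_k,\theta_i,\lambda_{k+1}).$$

Lemma 2.3 with $\nu=\lambda_{k+1}$ completes the proof of (a).

For (b) and (c) we use a common construction. Let $(\alpha_0,\beta_1,\dots,\alpha_m)$ be $\mathcal D_i$ with $l=i$ in case (b), where $m=0$ is allowed. In case (c) let it be $\mathcal C_i$ with $l=k$. In both cases $\alpha_0=\lambda_l$ and $n\ge s+l$. Let $\mathcal X$ be spanned by $m+1$ eigenvectors belonging to $\alpha_0,\dots,\alpha_m$. The function

$$\chi(x)=\#\{r:\alpha_r\le x\}-\#\{r\ge1:\beta_r\le x\}$$

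vanishes for $x<\lambda_l$ and on the intervals $[\beta_r,\alpha_r[$, and it equals $1$ elsewhere. We claim that

$$0\le\xi(x)-\chi(x)\le n-s-1\qquad\text{for all }x. \tag{3.10}$$

By Lemma B.2 we have $0\le\xi\le n-s$. So it suffices to show that $\xi(x)=0$ implies $\chi(x)=0$, and that $\chi(x)=0$ implies $\xi(x)\le l-1$.

Let $\xi(x)=0$ and $x\ge\lambda_l$. Then $j=N(x)$ satisfies $l\le j\le s$ and $x\in[\theta_j,\lambda_{j+1}[$. This is one of the intervals $[\beta_r,\alpha_r[$, except possibly for $j=k$ in case (c), where it is contained in $[\theta_i,\lambda_{k+1}[$. Hence $\chi(x)=0$. For the second implication, note that $\xi\le l-1$ below $\lambda_l$, that $\xi=0$ on each $[\theta_j,\lambda_{j+1}[$, and, in case (c), that $\xi\le k-i$ on $[\theta_i,\lambda_{k+1}[$. This proves (3.10).

By (3.10) and Lemma B.2, the $s-m$ Ritz values which are not used in the chain are the Ritz values of a subspace $\mathcal V_2\subseteq\mathcal X^\perp$. On $\mathcal X^\perp$ we take the preconditioner $(1-\gamma)A^{-1}$. On $\mathcal X$ we take the hyperplane $\mathcal V_1$ and the preconditioner of Lemma 2.2(b). For $m=0$ we take $\mathcal V_1=\{0\}$ and $A^{-1}$ instead.

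The direct sum of these preconditioners is symmetric positive definite and admissible, and $\mathcal V_1\oplus\mathcal V_2$ has the Ritz values $\theta_1,\dots,\theta_s$. SPINVIT acts on the two summands separately. No new Ritz value from $\mathcal V_1$ lies below the value $\kappa_\gamma$ of the chain.

In case (b), $A$ has at most $i-1$ eigenvalues below $\lambda_{i+1}$ on $\mathcal X^\perp$. So at most $i-1$ new Ritz values from $\mathcal V_2$ lie below $\lambda_{i+1}$. Therefore $\theta_i'\ge\min\{\kappa_\gamma(\mathcal D_i),\lambda_{i+1}\}$, and (a) gives (3.9). If $\theta_i<\lambda_{i+1}$, then $\kappa_\gamma(\mathcal D_i)=\kappa_\gamma(\mathcal C_i)\le\theta_i<\lambda_{i+1}$, which gives the second assertion of (b).

In case (c) it suffices that at most $i-1$ new Ritz values from $\mathcal V_2$ lie below $\theta_i$, since $\kappa_\gamma(\mathcal C_i)\le\theta_i$. For $i=s$ this holds because $\dim\mathcal V_2\le s-1$. If $\theta_i<\theta_{i+1}$, then all but $i-1$ Ritz values of $\mathcal V_2$ exceed $\theta_i$. The space $\mathcal V_2$ does not depend on $\gamma$, and its new Ritz values tend to the old ones as $\gamma\to1$. This proves (c). $\square$

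**3.1. An explicit convergence factor.** Theorem 3.3 also improves (1.4) in a form which requires no root finding.

**Corollary 3.4.** *Let $\theta_i\in[\lambda_k,\lambda_{k+1}[$, and define $\Lambda_i\ge\lambda_{k+1}$ by*

$$1-\frac{\theta_i}{\Lambda_i}=\Big(1-\frac{\theta_i}{\lambda_{k+1}}\Big)\prod_{\substack{k<j\le s\\ \theta_j<\lambda_{j+1}}}\frac{1-\theta_i/\lambda_{j+1}}{1-\theta_i/\theta_j}.$$

*Then for every admissible preconditioner*

$$\frac{\theta_i'-\lambda_k}{\Lambda_i-\theta_i'}\le\Big(\gamma+(1-\gamma)\frac{\lambda_k}{\Lambda_i}\Big)^2\frac{\theta_i-\lambda_k}{\Lambda_i-\theta_i}. \tag{3.11}$$

*Proof.* Since $\Lambda_i=\Lambda(\mathcal C_i)$, Theorem 3.3(a) and Lemma 2.3 give $\theta_i'\le\kappa:=\kappa_\gamma(\lambda_k,\theta_i,\Lambda_i)$. For this short chain, (2.4) yields

$$\frac{\kappa-\lambda_k}{\Lambda_i-\kappa}=\Big(\frac{\lambda_k+t}{\Lambda_i+t}\Big)^2\frac{\theta_i-\lambda_k}{\Lambda_i-\theta_i}.$$

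By (2.5) we have $t\le\gamma(\Lambda_i+t)$, that is, $t\le\gamma\Lambda_i/(1-\gamma)$. The quotient in parentheses increases with $t$, and (3.11) follows. $\square$

If $k\le s$ and $\theta_j=\lambda_j$ for $k<j\le s$, the product telescopes and $\Lambda_i=\lambda_{s+1}$. Thus (3.11) describes the transition from (1.4) to the cluster robust factor as the larger Ritz values converge.

By the minmax principle, all our upper estimates remain valid for any Rayleigh–Ritz step whose trial space contains $\tilde{\mathcal V}$. This includes block preconditioned steepest descent and LOBPCG. For these methods we do not claim sharpness.

## 4. AN EXAMPLE

As in [9] we use the low eigenvalues of the Dirichlet Laplacian on $[0,\pi]^2$. Let $n\ge12$, let the spectrum of $A$ begin with $2,5,5,8,10,10,13$, and let $s=6$ with

$$(\theta_1,\dots,\theta_6)=(3.5,\ 5.2,\ 5.5,\ 8.2,\ 10.1,\ 10.3).$$

Then $\theta_i<\lambda_{i+1}$ for $i=1,3,4,6$, so that Theorem 3.3(b) determines these $\theta_i^*$. For instance, $\mathcal C_4=(8,\,8.2,\,10,\,10.3,\,13)$. Table 1 compares the results with (2.1).

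TABLE 1. Bounds for $(\theta_i'-\lambda_i)/(\theta_i-\lambda_i)$ from (2.1), and the exact maxima from Theorem 3.3 (rounded).

| $i$ | $\Lambda_i$ | (2.1), $\gamma=0.2$ | exact, $\gamma=0.2$ | (2.1), $\gamma=0.8$ | exact, $\gamma=0.8$ |
|---|---|---|---|---|---|
| 1 | 8.38 | 0.375 | 0.107 | 0.804 | 0.643 |
| 3 | 11.67 | 0.529 | 0.289 | 0.868 | 0.781 |
| 4 | 12.17 | 0.726 | 0.526 | 0.928 | 0.870 |
| 6 | 13 | 0.686 | 0.686 | 0.916 | 0.916 |

The bound (2.1) is never less than $\lambda_k$, so it cannot show that a Ritz value passes an eigenvalue. The chain $\mathcal D_i$ can. For $s=3$, the Ritz values $5.2,\ 5.3,\ 5.5$ and $\gamma=0.8$, we have $\mathcal D_1=(2,\,5.5,\,8)$. Equation (3.9) then gives $\theta_1^*\approx4.456<\lambda_2$.

## 5. CONCLUSION

Under the standard assumption (1.2), one step of SPINVIT is controlled by a step in a hyperplane whose normal vector is multiplied by $A+t$. The resulting estimate (3.8) contains that of [9]. It is strictly better for $\theta_i\in\,]\lambda_k,\lambda_{k+1}[$ once $\theta_j<\lambda_{j+1}$ for some $j>k$. For $n\ge s+i$, the poorest possible value of $\theta_i'$ for prescribed Ritz values is now known whenever it lies below $\lambda_{i+1}$.

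Two questions remain open here. The first is the value of $\theta_i^*$ when $\theta_i^*\ge\lambda_{i+1}$, as happens for $\lambda_i=\lambda_{i+1}$, beyond the cases in Theorem 3.3(c). The second is the exact worst case over several steps. Theorem 3.2 can be applied repeatedly, since it accepts upper bounds for the Ritz values, but we do not claim that the iterated bounds are attained.

## APPENDIX A. AN AUXILIARY RATIONAL FUNCTION

The weights in the next lemma act as Lagrange multipliers. Multipliers were used for the vector iteration in [1], where they lead to a cubic polynomial. Testing against a function of one sign which vanishes at the extremal nodes is a standard device for moment problems.

**Lemma A.1.** *Let $0<\gamma<1$, and let all inequalities in the chain $\mathcal C$ be strict. Put $\kappa=\kappa_\gamma(\mathcal C)$, $\beta_0=-t$ and*

$$\varphi(\lambda)=\frac{\kappa\,(\lambda+a+2t)\,q(\lambda)}{\lambda(\lambda+t)(\lambda-\kappa)\,p(\lambda)}.$$

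*Then $\varphi(\lambda)\ge0$ for all $\lambda>0$ outside the set (3.3). Moreover,*

$$\varphi(\lambda)=\frac{\kappa+t}{\lambda-\kappa}+\frac t{\gamma^2}\Big(\frac{1-\gamma^2}{\lambda}-\sum_{r=0}^m\frac{\pi_r}{\lambda-\beta_r}\Big) \tag{A.1}$$

*with $\pi_r>0$, $\sum_{r=0}^m\pi_r=1$ and $\sum_{r=0}^m\pi_r\beta_r=0$.*

*Proof.* For $\lambda>0$ the function $\varphi$ has the sign of

$$\frac{\lambda-\alpha_0}{\lambda-\kappa}\prod_{r=1}^m\frac{\lambda-\alpha_r}{\lambda-\beta_r},$$

and each factor is nonnegative outside (3.3).

All poles of $\varphi$ are simple, and $\varphi$ vanishes at infinity. By (2.3) the residue at $\kappa$ is $\kappa+t$. Since $q(0)/p(0)=-h$, the residue at $0$ is $h(a+2t)/t$, which equals $(1-\gamma^2)t/\gamma^2$ by (2.2). The residue at $-t$ is

$$\frac{\kappa(a+t)}{t(t+\kappa)}\cdot\frac{q(-t)}{p(-t)}<0 .$$

For $r\ge1$ the residue at $\beta_r$ is also negative, because $\beta_r>\kappa$ and $q(\beta_r)/p'(\beta_r)<0$. This gives (A.1) with positive $\pi_r$.

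Finally, $q(\lambda)/p(\lambda)=\lambda-a+O(\lambda^{-1})$ at infinity, so that

$$\varphi(\lambda)=\kappa\lambda^{-1}+\kappa(\kappa+t)\lambda^{-2}+O(\lambda^{-3}).$$

Comparing the coefficients of $\lambda^{-1}$ and $\lambda^{-2}$ with those of (A.1) gives $\sum\pi_r=1$ and $\sum\pi_r\beta_r=0$. $\square$

## APPENDIX B. TWO LEMMATA ON RITZ VALUES

Both lemmata are classical. Inertia counts like the first one also underlie Lehmann's eigenvalue bounds; see [2].

**Lemma B.1.** *Let $x$ be neither an eigenvalue of $A$ nor a Ritz value of $\mathcal V$. Then $\xi(x)$ is the smallest codimension in $\mathcal V^\perp$ of a subspace on which $(z,(A-x)^{-1}z)\ge0$.*

*Proof.* Since $\Theta-x$ is invertible, $\mathbf R^n=(A-x)\mathcal V\oplus\mathcal V^\perp$. The summands are orthogonal with respect to the form $(z,(A-x)^{-1}z)$. This form has $N(x)$ negative squares on $\mathbf R^n$, and on the first summand it has the matrix $\Theta-x$. By Sylvester's law it has $\xi(x)$ negative squares on $\mathcal V^\perp$, which is equivalent to the assertion. $\square$

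**Lemma B.2** (Cauchy interlacing and its converse by Fan and Pall [4]). *Let a real symmetric matrix have the eigenvalues $\eta_1\le\dots\le\eta_M$. Numbers $\vartheta_1\le\dots\le\vartheta_d$ are the Ritz values of some $d$-dimensional subspace if and only if $\eta_j\le\vartheta_j\le\eta_{j+M-d}$ for all $j$. Equivalently,*

$$0\le\#\{l:\eta_l\le x\}-\#\{j:\vartheta_j\le x\}\le M-d\qquad\text{for all }x\in\mathbf R .$$

## REFERENCES

[1] M.E. Argentati, A.V. Knyazev, K. Neymeyr, E.E. Ovtchinnikov, and M. Zhou. Convergence theory for preconditioned eigenvalue solvers in a nutshell. *Found. Comput. Math.*, 17:713–727, 2017.

[2] C. Beattie. Harmonic Ritz and Lehmann bounds. *Electron. Trans. Numer. Anal.*, 7:18–39, 1998.

[3] J.H. Bramble, J.E. Pasciak, and A.V. Knyazev. A subspace preconditioning algorithm for eigenvector/eigenvalue computation. *Adv. Comput. Math.*, 6:159–189, 1996.

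[4] K. Fan and G. Pall. Imbedding conditions for Hermitian and normal matrices. *Canad. J. Math.*, 9:298–304, 1957.

[5] G.H. Golub. Some modified matrix eigenvalue problems. *SIAM Rev.*, 15:318–334, 1973.

[6] A.V. Knyazev. Convergence rate estimates for iterative methods for a mesh symmetric eigenvalue problem. *Soviet J. Numer. Anal. Math. Modelling*, 2:371–396, 1987.

[7] A.V. Knyazev and K. Neymeyr. A geometric theory for preconditioned inverse iteration. III: A short and sharp convergence estimate for generalized eigenvalue problems. *Linear Algebra Appl.*, 358:95–114, 2003.

[8] K. Neymeyr. A geometric theory for preconditioned inverse iteration. I: Extrema of the Rayleigh quotient; II: Convergence estimates. *Linear Algebra Appl.*, 322:61–85 and 87–104, 2001.

[9] K. Neymeyr. A geometric theory for preconditioned inverse iteration applied to a subspace. *Math. Comp.*, 71:197–216, 2002.

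[10] K. Neymeyr and M. Zhou. The block preconditioned steepest descent iteration for elliptic operator eigenvalue problems. *Electron. Trans. Numer. Anal.*, 41:93–108, 2014.

[11] E. Ovtchinnikov. Cluster robustness of preconditioned gradient subspace iteration eigensolvers. *Linear Algebra Appl.*, 415:140–166, 2006.

[12] M. Zhou and K. Neymeyr. Cluster robust estimates for block gradient-type eigensolvers. *Math. Comp.*, 88:2737–2765, 2019.

[13] M. Zhou and K. Neymeyr. Convergence rates of individual Ritz values in block preconditioned gradient-type eigensolvers. *Electron. Trans. Numer. Anal.*, 58:597–620, 2023.
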